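# Path-Based Spectral Clustering Finds the Modes: Growing Path Norms, Sharp Thresholds, and the Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering with the distance $\rho_p$ that minimizes the $\ell^p$ norm of the leg lengths of a path through the data, when $p$ grows with the sample size $n$. Fixed $p$ gives the Fermat distances, and $p=\infty$ gives the longest-leg path distance (LLPD). Let the data come from a generic smooth density on a closed manifold of any dimension $d\ge2$. We prove that if $p\to\infty$ and $p=O(\log n)$, then spectral clustering on a $\rho_p$-nearest neighbor graph is consistent for mode clustering: the largest eigengap counts the modes, and the eigenvectors recover their basins of attraction. No separation between clusters, denoising or density estimate is needed. The result rests on a single asymptotic formula for $\rho_p$, valid for all $p\in[2,\infty]$, and on the convergence of optimal paths to chains of gradient lines. The formula also locates the crossover from Fermat distances to the LLPD. There is a sharp threshold near $p=\log n/\log\log n$ for the worst pair of points, and a second transition at $p\asymp\log n$ for a typical pair.

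## 1. Introduction

Spectral clustering estimates the number of clusters by the largest gap in the spectrum of a graph Laplacian, and it reads the clusters off the eigenvectors below that gap. With Euclidean distances, both steps depend on the shape of the data. A long cluster has small eigenvalues of its own, and cutting it may be cheaper than separating it from a neighbor.

Little, Maggioni and Murphy (2017) removed this dependence by using the LLPD. They proved that the eigengap and the labels are correct when the clusters are separated sets, the points between them are much sparser, and those points are first discarded. They closed by asking what other path norms would give, and what the method converges to in large samples.

In many data sets the clusters are not separated sets but overlapping peaks of one density. The natural target is then the partition into the basins of attraction of the modes. For this target, neither end of the family of path norms is satisfactory. For fixed $p$ the limiting distance is Riemannian, so shape still matters. For $p=\infty$ the distance retains the randomness of the gaps around its endpoints, and a point below a saddle is typically tied between the peaks on either side.

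This article shows that an intermediate range of $p$ avoids both defects.

### 1.1 Summary of Results

There are three contributions.

First, we prove that **the eigengap counts the modes of every generic smooth density**, and that spectral clustering recovers their basins, when $p\to\infty$ and $p=O(\log n)$. The gap tends to 1 whatever the shape of the peaks and however shallow the valleys between them.

Second, we determine the **behavior of $\rho_p$ for every sequence $p=p_n\in[2,\infty]$**. Up to a factor $1+o(1)$, it is the largest of three numbers: a continuum Fermat distance, and the LLPD denoising statistics of the two endpoints. This gives necessary and sufficient conditions on $p$ for $\rho_p$ to estimate the cluster tree.

Third, we show that **optimal paths converge to chains of gradient lines** in every dimension $d\ge2$. This explains how a large finite $p$ resolves the ties of the LLPD.

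**Article outline.** Section 2 reviews earlier work and the results we use. Section 3 states the theorems. Section 4 analyzes $\rho_p$ in finite samples, and Section 5 derives the phase transitions. Section 6 treats optimal paths and spectral clustering, and Section 7 concludes. A percolation lemma is proved in Appendix A.

### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $M$, $\operatorname{dist}$ | Manifold and its intrinsic distance |
| $f$, $\nu$, $X$ | Density, its probability measure, and the sample |
| $\rho_p$, $T=\rho_p^p$ | Path distance and path cost |
| $m(x,y)$ | Merge height in the cluster tree |
| $K$, $z_j$, $\mathcal B_j$ | Number of modes, the modes, and their basins |
| $\lambda_c$, $\theta$, $\mu_p$ | Critical intensity, percolation probability, time constant |
| $\omega_d$ | Volume of the unit ball of $\mathbb R^d$ |
| $s,\ \varepsilon,\ k$ | $n^{-1/(2d)},\ n^{-1/(9d)},\ \lceil n^{1/(3d)}\rceil$ |
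| $\beta(x)$ | LLPD from $x$ to its $k$th LLPD-nearest neighbor |
| $t_n$ | $(\lambda_cn^{1/p-1})^{1/d}$ |

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of the large parameter. Constants $c,C$ never depend on $n$ or $p$.

## 2. Background

### 2.1 Background on Density-Based Clustering

The cluster tree of $f$ records the components of the sets $\{f\ge t\}$ (Hartigan, 1981). It is encoded by the *merge height*
$$m(x,y)=\sup_\gamma\min_\gamma f,$$
where $\gamma$ ranges over curves from $x$ to $y$. Single linkage, whose merge radii are the LLPDs, does not estimate this tree consistently when $d\ge2$ (Hartigan, 1981; Penrose, 1995). Robust variants do (Chaudhuri and Dasgupta, 2010).

Mode clustering assigns each point to the local maximum reached by gradient ascent (Fukunaga and Hostetler, 1975; Chacón, 2015). The usual consistent procedures climb an estimate of $f$; see Arias-Castro and Qiao (2022).

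### 2.2 Background on Path Distances

**Definition 2.1.** For $x,y\in X$, let
$$\rho_p(x,y)=\min_{x=y_0,\dots,y_J=y}\Big(\sum_i\|y_{i+1}-y_i\|^p\Big)^{1/p},\qquad y_i\in X.$$
The sum is the *cost* of the path, and a minimizing path is *optimal*. The case $p=\infty$ is the LLPD.

Howard and Newman (1997) proved the following for a Poisson process of unit intensity in $\mathbb R^d$ and $1<p<\infty$. The optimal cost between the points nearest to $0$ and $te_1$, divided by $t$, converges almost surely to a constant $\mu_p\in(0,\infty)$.

For fixed $p$, limits under nonuniform densities are due to Hwang, Damelin and Hero (2016) and Groisman, Jonckheere and Sapienza (2022). García Trillos et al. (2024) obtained rates and spectral limits. Gallo, Jonckheere and Wences (2026) allow perturbations of $p$ of order $1/\log n$. In all of these results $p$ stays bounded.

Chazal et al. (2023) study the choice of $p$. They note that the lack of quantitative lower bounds prevents control of the fluctuations for large $p$. In physics, large $p$ is the strong disorder regime (Cieplak, Maritan and Banavar, 1994).

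### 2.3 Probabilistic Tools

Join two points of a Poisson process of intensity $\lambda$ in $\mathbb R^d$, $d\ge2$, when their distance is at most 1. Let $\theta(\lambda)$ be the probability that an added point at the origin lies in an infinite component, and set $\theta(\infty)=1$. We use the following facts (Penrose and Pisztora, 1996; Penrose, 2003, Chapters 9 and 10).

- **(P1)** The function $\theta$ is a distribution function, and $\theta(\lambda)<1$ for finite $\lambda$. It vanishes below some $\lambda_c\in(0,\infty)$ and is positive and continuous above $\lambda_c$. The infinite component is unique.
- **(P2)** For $\lambda<\lambda_c$, the diameter of the component of the origin has an exponential tail.
- **(P3)** For $\lambda>\lambda_c$, a cube of large side $h$ is *regular* with probability at least $1-e^{-ch}$. This means that the graph inside the cube has a component crossing it in every coordinate direction, and that all other components have diameter less than $h/10$.

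We also use the convex distance inequality of Talagrand (1995), in the following form.

- **(P4)** Let $\mathcal E,\mathcal E'$ be events in a product probability space. Suppose each outcome in $\mathcal E$ has a set of at most $N$ coordinates such that every outcome in $\mathcal E'$ differs from it in at least $j$ of them. Then $\mathbb P(\mathcal E)\mathbb P(\mathcal E')\le e^{-j^2/(4N)}$.

## 3. Major Contributions

### 3.1 Data Model and Assumptions

The first assumption is in force throughout.

**Assumption 1.** $M\subset\mathbb R^D$ is a compact connected smooth manifold without boundary, of dimension $d\ge2$. The sample $X=\{x_1,\dots,x_n\}$ is i.i.d. with a positive $C^3$ density $f$ on $M$.

Suppose the critical points of $f$ are nondegenerate and have distinct values. Let $z_1,\dots,z_K$ be the local maxima. The *basin* $\mathcal B_j$ is the open set of points whose ascending gradient line converges to $z_j$. The basins cover almost all of $M$.

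As $t$ decreases, components of $\{f\ge t\}$ merge in pairs at $K-1$ critical points, the *merging saddles*. Exactly two ascending gradient lines leave each of them.

**Assumption 2.** The critical points of $f$ are nondegenerate and have distinct values. The ascending lines leaving the merging saddles end at local maxima.

This assumption holds generically, since its last part follows from the Morse–Smale condition. These lines then form a tree on the modes, which we call the *skeleton*.

Let $c_j=\max_{l\ne j}m(z_j,z_l)$, with $c_1=\min f$ if $K=1$. The *leaf* $\mathcal V_j$ is the component of $\{f>c_j\}$ that contains $z_j$. It contains no other mode. Hence $m(z_j,\cdot)=f$ on $\mathcal V_j$, and almost all of $\mathcal V_j$ lies in $\mathcal B_j$.

We analyze the method of Ng, Jordan and Weiss (2002) on a $\rho_p$-nearest neighbor graph. Such graphs were used for spectral clustering by McKenzie and Damelin (2019).

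> **Algorithm 1.** Input: $X$, $p$, and $\alpha\in(0,1)$.
>
> 1. Join each point to its $\lceil\alpha n\rceil$ nearest neighbors in $\rho_p$, breaking ties arbitrarily. Let $W$ be the 0–1 adjacency matrix of the resulting undirected graph, and $\Delta$ its degree matrix.
> 2. Compute the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $I-\Delta^{-1/2}W\Delta^{-1/2}$. Set $\hat K=\arg\max_i(\lambda_{i+1}-\lambda_i)$.
> 3. Normalize the rows of the matrix of the first $\hat K$ eigenvectors. Label each row by its nearest center in a $\hat K$-means solution that is optimal up to a constant factor.

### 3.2 Overview of Main Results

**Theorem 3.1 (Eigengap and labels).** *Suppose Assumption 2 holds, $p\to\infty$, and $a_0:=\liminf(\log n)/p>0$. Fix*
$$0<\alpha<\theta(\lambda_ce^{a_0})\min_j\nu(\mathcal V_j).$$
*Then the following limits hold in probability.*

1. *$\lambda_K\to0$, while $\lambda_{K+1}\to1$ and $\lambda_{n-K}\to1$. The $K$ largest eigenvalues converge to the numbers $2-\alpha/\nu(\mathcal B_j)$. In particular, $\mathbb P(\hat K=K)\to1$.*
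2. *After a permutation of the labels, the fraction of points whose label is not their basin tends to 0.*

When $p=o(\log n)$, the condition on $\alpha$ is simply $\alpha<\min_j\nu(\mathcal V_j)$. So $\alpha$ acts as a minimum cluster size.

The next theorem describes the distance itself. For finite $p$, put
$$w=\mu_p(nf)^{(1-p)/d},\qquad \mathcal F(x,y)=\inf_\gamma\int_\gamma w,\qquad F_p=\mathcal F^{1/p},$$
where $\gamma$ ranges over curves in $M$ from $x$ to $y$. Put $F_\infty=(\lambda_c/(nm))^{1/d}$. The quantity $\beta$ from Section 1.2 is the statistic that Little, Maggioni and Murphy (2017) use for denoising.

**Theorem 3.2 (A formula for all $p$).** *Let $p=p_n\in[2,\infty]$ be any sequence.*

1. *Almost surely, uniformly over $x,y\in X$ with $\operatorname{dist}(x,y)\ge s$,*
$$\rho_p(x,y)=(1+o(1))\max\{F_p(x,y),\ \beta(x),\ \beta(y)\}.$$
2. *If $p\le A\log n$ for a fixed $A$, then w.o.p. all these pairs satisfy*
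$$(1-C\varepsilon)\mathcal F(x,y)\le T(x,y)\le(1+C\varepsilon)\mathcal F(x,y)+(\log n)^C\big(\beta(x)^p+\beta(y)^p\big).$$

Part 2 controls the $p$th power of the distance, so it is much finer than part 1. This precision is what detects the basins.

To state the phase transitions, define $\hat m=(t_n/\rho_p)^d$.

**Theorem 3.3 (Two transitions).**

1. *The convergence $\max\{|\hat m(x,y)-m(x,y)|:x,y\in X,\ \operatorname{dist}(x,y)\ge\delta\}\to0$ holds in probability for every $\delta>0$ if and only if*
$$p\to\infty\qquad\text{and}\qquad\liminf_n\frac{\lambda_c\,\omega_d\,n^{1/p}}{\log n}\ge1.$$
2. *Let $p\to\infty$ and $(\log n)/p\to a\in[0,\infty]$. Let $\xi_1,\xi_2\sim\nu$, and let $\Lambda,\Lambda'$ have distribution function $\theta$, all four independent. Then, jointly with $(x_1,x_2)$,*
$$\hat m(x_1,x_2)\ \Rightarrow\ \min\Big\{m(\xi_1,\xi_2),\ \frac{\lambda_ce^af(\xi_1)}{\Lambda},\ \frac{\lambda_ce^af(\xi_2)}{\Lambda'}\Big\}.$$
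*Thus $\hat m$ is consistent for a typical pair exactly when $p=o(\log n)$.*
3. *If in addition $a>0$, then for every $\eta>0$,*
$$\mathbb P\Big(\Big|\frac{T(x_1,x_2)}{\mathcal F(x_1,x_2)}-1\Big|\le\eta\Big)\to\mathbb E\prod_{i=1}^2\theta\Big(\frac{\lambda_ce^af(\xi_i)}{m(\xi_1,\xi_2)}\Big).$$

The case $p=\infty$ of part 2 is in essence the percolation picture of single linkage given by Penrose (1995).

Finally, let $x,y$ be noncritical points lying in basins. Let $\Gamma(x,y)$ be the closed set made of their two ascending gradient lines and the skeleton path between their modes. Call $(x,y)$ *generic* if the maximal gradient lines through $x$, through $y$, and in this skeleton path are all distinct. Almost every pair is generic.

**Theorem 3.4 (Optimal paths).** *Suppose Assumption 2 holds, $p\to\infty$ and $p=O(\log n)$. Almost surely, whenever two sequences of sample points converge to a generic pair $(x,y)$, the optimal paths between them converge to $\Gamma(x,y)$ in Hausdorff distance.*

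Since $\rho_\infty\le\rho_p\le n^{1/p}\rho_\infty$, the range $p=O(\log n)$ contains distances within any fixed factor $1+\eta$ of the LLPD. Theorems 3.1 and 3.4 hold there even though $\hat m$ is inconsistent.

## 4. Finite Sample Analysis of $\rho_p$

When $p\asymp\log n$, a loss of $C^p$ is a power of $n$, and a loss of $(\log n)^p$ exceeds every power of $n$. We avoid such losses by comparing paths with percolation just above and just below the critical radius.

### 4.1 Connectivity Near the Critical Radius

In Sections 4.1 and 4.2, $\mathcal P$ is a Poisson process of intensity $\lambda_c$ in $\mathbb R^d$, and $T$ is the optimal cost in $\mathcal P$. Its time constant is $\bar\mu=\mu_p\lambda_c^{(1-p)/d}$. The graph $G_b$ joins points at distance at most $b$, so the critical radius is 1.

Fix $A\ge1$ and $\eta\in(0,1/100]$, and put $r=e^{\eta/A}$. Let $L$ be large and $2\le p\le A\log L$, so that $r^p\le L^\eta$. Let $\mathcal C$ be the infinite component of $G_r$, and let $x^*$ be the point of $\mathcal C$ nearest to $x$. All estimates below are uniform in $p$.

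**Lemma 4.1.** *There is $C_0=C_0(d)$ such that, with $H=(\log L)^{C_0}$, the following hold w.o.p. for all $x,y\in B(0,L^2)$.*

- *(a) The ball $B(x,H)$ meets $\mathcal C$ and contains at most $H^{d+1}$ points of $\mathcal P$.*
- *(b) If $x,y\in\mathcal C$, they are joined in $G_r$ by at most $H(1+|x-y|)$ legs.*
- *(c) Let $x\in\mathcal P$ and $b\ge r$. If the component of $x$ in $G_b$ leaves $B(x,H)$, then $x$ is joined to $\mathcal C$ inside $B(x,H)$ by at most $H$ legs, each of length at most $(1+1/L)b$.*
- *(d) If $x\in\mathcal P$, its component in $G_{1/r}$ has diameter at most $H$.*

*Moreover, for $|y|\le L$, the graph distance in $G_r$ between $0^*$ and $y^*$ has second moment at most $L^C$.*

The proof is in Appendix A.

### 4.2 A Shape Theorem Uniform in $p$

**Proposition 4.2.** *For $L\ge L_0(d,A,\eta)$ we have $L^{-3\eta}\le\bar\mu\le L^{5\eta}$. Moreover, w.o.p.,*
$$T(x,y)\ge\bar\mu\,(|x-y|-L^{3/4})\quad\text{for all }x,y\in\mathcal P\cap B(0,L/2),$$
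$$T(x,y)\le\bar\mu\,(|x-y|+L^{3/4})\quad\text{for all }x,y\in\mathcal C\cap B(0,L/20).$$
*In the second case there is an optimal path inside $B(0,L/2)$.*

The outline of the proof, namely truncation, concentration and approximate superadditivity, follows Howard and Newman (2001). Anchoring endpoints to an infinite cluster is as in Cerf and Théret (2016). The new point is the uniformity in $p$.

*Proof.* **Step 1: a truncated metric.** Put $\kappa=L^{4\eta}$. Give a leg of length $t$ the *price* $\min(t^p,\kappa t)$ if both its ends are in $\mathcal P$, and $\kappa t$ otherwise. For $x,y\in\mathbb R^d$, let $S(x,y)$ be the infimum of the total price of polygons from $x$ to $y$.

Then $S$ satisfies the triangle inequality, $S(x,y)\le\kappa|x-y|$, and $S\le T$ on $\mathcal P$. It suffices to consider polygons whose interior vertices are distinct points of $\mathcal P$. Call a leg *discounted* if its price is below $\kappa$ times its length. A discounted leg has length at most $\kappa$.

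Work on the event of Lemma 4.1. A leg of length $t>1/r$ has price at least $L^{-\eta}t$. By (d), each run of shorter legs has diameter at most $H+2$. So for a polygon whose vertices, except possibly the last, lie in $B(0,L^2)$,
$$\text{price}\ \ge L^{-2\eta}\,t\qquad\text{if its ends are at distance }t\ge3H.\tag{4.1}$$
Hence optimal polygons between points of $B(0,2L)$ exist and stay in $B(0,L^{3/2})$.

**Step 2: $S=T$ on $\mathcal C\cap B(0,2L)$.** Put $b=L^{3\eta/p}\ge r$. Call a point $u\in\mathcal P$ *linked* if its component in $G_b$ leaves $B(u,H)$. Points of $\mathcal C$ are linked. By (b) and (c), linked points $u,v\in B(0,L^{3/2})$ satisfy
$$T(u,v)\le5HL^{3\eta}+HL^\eta|u-v|.\tag{4.2}$$

Suppose an optimal polygon between two points of $\mathcal C\cap B(0,2L)$ has a leg of length $t$ with $t^p>\kappa t$. This leg is longer than $b$ and has price at least $\kappa$. Let $u,v$ be the closest linked vertices on either side of it along the polygon.

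The vertices strictly between $u$ and $v$ are not linked. So between $u$ and $v$, each run of legs of length at most $b$ has diameter at most $2H$. The legs longer than $b$ therefore have total length at least $|u-v|/(5H)$. Their price per unit length is at least $b^{p-1}\ge L^{3\eta/2}$. With (4.2), this gives
$$S(u,v)\le T(u,v)\le5HL^{3\eta}+5H^2L^{-\eta/2}S(u,v).$$
Thus $S(u,v)\le10HL^{3\eta}<\kappa$, a contradiction. So the polygon is optimal for $T$, and its legs have length at most $\kappa$.

**Step 3: concentration.** Fix $x,y\in B(0,2L)$ and divide space into cubes of side $\kappa$. Cut an optimal polygon at each first vertex at distance at least $\kappa$ from the previous cut. By (4.1), every piece but the last has price at least 1. Hence the vertices lie in at most $C\kappa L$ cubes.

Suppose another configuration differs in only $j$ of these cubes. Follow the polygon. On reaching a discounted leg with an end in a changed cube, jump straight to the end of the last such leg for that cube. Each jump has price at most $C\kappa^2$, and each cube causes at most one jump. So $S(x,y)$ increases by at most $C\kappa^2j$.

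Apply (P4) to the event $\{S\le t\}$, intersected with the event of Lemma 4.1, and the event $\{S\ge t+L^{2/3}\}$. The exponent is at least $cL^{1/3}\kappa^{-5}\ge cL^{2/15}$. Thus $S(x,y)$ is w.o.p. within $L^{2/3}$ of its median.

Put $g_L(t)=\mathbb ES(0,te_1)$. The metric $S$ is $\kappa$-Lipschitz and its law is invariant under isometries. A union bound over a unit net gives, w.o.p.,
$$|S(x,y)-g_L(|x-y|)|\le CL^{2/3}\qquad\text{for all }x,y\in B(0,2L).\tag{4.3}$$

**Step 4: the mean.** Let $0\le t\le L$. Cut an optimal polygon from $0$ to $Le_1$ at its first point at distance $t$ from $0$, and at its last point at distance $L-t$ from $Le_1$. Each cut adds at most $\kappa^2$ to the price. By (4.3),
$$g_L(t)+g_L(L-t)\le g_L(L)+CL^{2/3}.$$

Put $g(t)=\mathbb ET(0^*,(te_1)^*)$. Step 2 and Lemma 4.1, including its moment bound, give $|g(t)-g_L(t)|\le2\kappa H+1$ for $t\le L$. Therefore
$$g(t)+g(L-t)\le g(L)+CL^{2/3}.\tag{4.4}$$

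The cost from $x^*$ to the point of $\mathcal P$ nearest to $x$ is finite, and its law does not depend on $x$. So the subadditive ergodic theorem gives $\bar\mu=\lim_jg(jt)/(jt)\le g(t)/t$.

The function $g$ does not depend on $L$, and the condition $p\le A\log L$ persists as $L$ grows. Apply (4.4) at the scales $2L,4L,\dots$, splitting each in half. Summing gives $g(L)\le\bar\mu L+CL^{2/3}$. One more use of (4.4) gives
$$\bar\mu t\le g(t)\le\bar\mu t+CL^{2/3}\qquad(0\le t\le L).$$

Since $L^{1-2\eta}/2\le g_L(L)\le\kappa L$, the bounds on $\bar\mu$ follow. They imply $CL^{2/3}\le\bar\mu L^{3/4}$, so (4.3) and Step 2 give both bounds on $T$.

Finally, if the optimal path of Step 2 left $B(0,L/3)$, it would have a vertex of norm between $L/3$ and $L/2$. The lower bound up to that vertex would then exceed the upper bound for the whole path. ∎

Take $A=1$ and $L=\max(L_0,e^p)$, with $\eta$ arbitrarily small. This shows
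$$c\le\mu_p^{1/p}\le C\quad(p\ge2),\qquad\mu_p^{1/p}\to\lambda_c^{1/d}\quad(p\to\infty).\tag{4.5}$$

### 4.3 Nonuniform Samples on a Manifold

A Poisson sample of intensity $nf$ has exactly $n$ points with probability at least $c/\sqrt n$. So a property that holds w.o.p. for it also holds w.o.p. for $X$.

We use the following charts. In normal coordinates $u$ at $o\in M$, write $d\nu=\psi(u)\,du$. Replace $u_1$ by $\int_0^{u_1}\psi(t,u_2,\dots,u_d)\,dt/\psi(0)$, and then dilate by $N_o=(nf(o)/\lambda_c)^{1/d}$.

On $B(o,200s)$, this map sends $n\nu$ to $\lambda_c$ times Lebesgue measure. It multiplies both intrinsic and Euclidean distances by $(1+O(s))N_o$. The image of the Poisson sample can be extended to a copy of $\mathcal P$. We let $o$ range over an $s$-net and take $L=100N_os\asymp n^{1/(2d)}$.

Put $H_n=(\log n)^{C_0+1}$ and $\ell_n=C(\log^2n/n)^{1/d}$. Call $u\in X$ *good* if
$$H_n\beta(u)^p\le\varepsilon s\,w(u).$$

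**Lemma 4.3.** *Let $2\le p\le A\log n$. The following hold w.o.p. for all $x,y\in X$.*

- *(a) All LLPDs are at most $\ell_n$, and every leg of an optimal path has intrinsic length at most $\ell_n$.*
- *(b) Every path from $x$ to $y$ inside $B(x,3s)$ costs at least $w(x)(\operatorname{dist}(x,y)-\varepsilon s)$.*
- *(c) If $\operatorname{dist}(x,y)\le3s$, then $T(x,y)\le w(x)(\operatorname{dist}(x,y)+\varepsilon s)+H_n(\beta(x)^p+\beta(y)^p)$.*
- *(d) Every ball of radius $\varepsilon s$ in $M$ contains a good point.*

*Proof.* W.o.p. every ball of radius $\ell=(\log^2n/n)^{1/d}$ meets $X$. Two points at Euclidean distance $t\ge\ell$ are then joined by at most $Ct/\ell$ legs of length at most $3\ell$. This bounds the LLPD. Since $p\ge2$, such a path is cheaper than the direct leg when $t/\ell$ exceeds a constant. This proves (a).

Choose a chart with $\operatorname{dist}(o,x)\le s$. Apply Lemma 4.1 and Proposition 4.2 with $\eta=1/100$ and with $A$ replaced by $3d\max(A,1)$. The chart multiplies costs by $(1+O(ps))N_o^p$, and $w$ varies on it by a factor $1+O(ps)$. Also
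$$\bar\mu N_o^{1-p}=w(o),\qquad ps=o(\varepsilon),\qquad L^{3/4}/N_o=o(\varepsilon s).$$
So the lower bound of Proposition 4.2 gives (b).

At radius $\beta(x)$, the point $x$ belongs to a connected set of $k+1$ points. This set lies in the chart because $k\ell_n=o(s)$. By Lemma 4.1(a) it leaves the chart ball of radius $H$ about $x$. By Lemma 4.1(c), $x$ is therefore joined to $\mathcal C$ at a chart cost of at most $2HL^\eta+4H(N_o\beta(x))^p$. The first term is $o(\bar\mu L^{3/4})$. The same holds for $y$, and the upper bound of Proposition 4.2 gives (c).

A sample point of $B(o,2s)$ whose image lies in $\mathcal C$ has $(N_o\beta)^p\le2L^\eta$, so it is good. Lemma 4.1(a) now gives (d). ∎

**Lemma 4.4.** *If $p\to\infty$, then uniformly over $x\ne y$ in $M$,*
$$(1-o(1))\min\{\operatorname{dist}(x,y),1\}^{1/p}\ \le\ \frac{F_p(x,y)}{t_n\,m(x,y)^{-1/d}}\ \le\ 1+o(1).$$

*Proof.* For $p=\infty$ the ratio equals 1. For finite $p$, (4.5) gives $w^{1/p}=(1+o(1))t_nf^{-1/d}$.

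Cover $M$ by finitely many small balls, and follow a chain of distinct balls met by a nearly optimal curve in the definition of $m$. This shows that for every $\eta>0$,
$$x,y\text{ are joined by a curve of length at most }C(\eta)\text{ on which }f\ge m(x,y)-\eta.\tag{4.6}$$
The upper bound follows. Conversely, every curve from $x$ to $y$ contains an arc of length $\frac12\min\{\operatorname{dist}(x,y),1/p\}$ on which $f\le m(x,y)+C/p$. This gives the lower bound. ∎

*Proof of Theorem 3.2.* We begin with part 2. Cut an optimal path at each first vertex at distance at least $s$ from the previous cut, and apply Lemma 4.3(b) to the pieces. There is at least one complete piece, and the last complete piece absorbs the additive error of the incomplete one. The total is at least $1-C\varepsilon$ times the integral of $w$ along the broken geodesic through the cuts. This is the lower bound.

For the upper bound, divide a curve attaining $\mathcal F(x,y)$ into arcs of length between $s$ and $2s$. Move the interior division points to good points by Lemma 4.3(d), and sum Lemma 4.3(c).

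We turn to part 1. A path attaining $\rho_\infty(x,y)$ has at least $cs/\ell_n>k$ legs. Hence
$$\rho_p(x,y)\ge\rho_\infty(x,y)\ge\max\{\beta(x),\beta(y)\}.\tag{4.7}$$
There are three ranges of $p$.

- If $p\le\sqrt{\log n}$, then $F_p\ge c\,n^{1/(2dp)-1/d}$ and $\beta\le\ell_n$. So $H_n^{1/p}\beta=o(F_p)$, and part 2 gives the claim.
- If $\sqrt{\log n}\le p\le A\log n$, then $(4H_n)^{1/p}\to1$. Part 2 and (4.7) give the claim.
- If $p>p_0=A\log n$, then $e^{-1/A}\rho_{p_0}\le\rho_p\le\rho_{p_0}$. By Lemma 4.4, $F_p/F_{p_0}=e^{O(1/A)+o(1)}$. So the claim holds up to a factor $e^{O(1/A)}$.

The constant $A$ is arbitrary, and the Borel–Cantelli lemma finishes the proof. ∎

## 5. Phase Transitions in $p$

Put $\Lambda_i=nf(x_i)\beta(x_i)^d$ and
$$h(x_i)=\big(t_n/\beta(x_i)\big)^d=\lambda_cn^{1/p}f(x_i)/\Lambda_i.$$
If $p\to\infty$, then Theorem 3.2 and Lemma 4.4 give
$$\hat m(x,y)=(1+o(1))\min\{m(x,y),h(x),h(y)\},\tag{5.1}$$
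uniformly over sample points with $\operatorname{dist}(x,y)\ge\max\{s,1/p\}$. It remains to find the typical and the largest values of $\Lambda_i$.

**Lemma 5.1.** *We have $(x_1,x_2,\Lambda_1,\Lambda_2)\Rightarrow(\xi_1,\xi_2,\Lambda,\Lambda')$, and $\omega_d\max_i\Lambda_i/\log n\to1$ in probability.*

*Proof.* Fix a small $\eta>0$ and condition on $x_1\ne x_2$. With probability tending to 1, the other points can be coupled to lie between Poisson samples of intensities $(1\pm\eta)nf$.

The event $\Lambda_i\le\lambda$ says that the component of $x_i$ at radius $(\lambda/(nf(x_i)))^{1/d}$ has more than $k$ points. It is increasing and depends only on $B(x_i,s)$. In the chart at $x_i$, its probability under either Poisson sample lies asymptotically between $\theta((1-2\eta)\lambda)$ and $\theta((1+2\eta)\lambda)$. The two balls are eventually disjoint, which gives independence. Letting $\eta\to0$ proves the first claim.

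For the upper bound on the maximum, define $b$ by $\lambda_c\omega_db^d=(1+\eta)\log n$, and work in a chart with $x_i\in B(o,s)$. If the component of $x_i$ in $G_b$ leaves the ball of radius $H$ about it, Lemma 4.1(c) gives $N_o\beta(x_i)\le(1+o(1))b$. That is, $\omega_d\Lambda_i\le(1+\eta+o(1))\log n$.

Otherwise, take the two extreme points of the component in the first coordinate, which may coincide. They are within $2H$ of each other, and they are the centers of two disjoint empty half-balls of radius $b$. These have total $\nu$-mass $(1+\eta)(\log n)/n$. For the i.i.d. sample, the expected number of such configurations in a chart is at most $CL^dH^dn^{-1-\eta}$. There are $O(n/L^d)$ charts, so with probability tending to 1 there is no such configuration.

For the lower bound, take $cn/\log n$ disjoint balls of mass $(1-\eta)(\log n)/n$. In the Poisson sample, each ball independently has probability at least $cn^{\eta-1}$ of containing exactly one point, lying within $n^{-1/d}$ of its center. So w.o.p. some ball does. That point has $\omega_d\Lambda_i\ge(1-\eta-o(1))\log n$. ∎

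*Proof of Theorem 3.3.* Under the conditions of part 1, Lemma 5.1 gives $h\ge(1-o(1))f$ at all sample points. Since $m(x,y)\le\min\{f(x),f(y)\}$, (5.1) proves sufficiency.

For necessity, first suppose $p$ is bounded along a subsequence. Then $\rho_p\le Ct_n\operatorname{dist}^{1/p}$ for pairs at distance at least $s$. For small $\delta$, pairs at distance between $\delta$ and $2\delta$ then have $\hat m>1+\max f$.

Next suppose that along a subsequence $p\to\infty$ and $\lambda_c\omega_dn^{1/p}\le(1-2\eta)\log n$. By Lemma 5.1, some sample point has $h(x)\le(1-2\eta+o(1))f(x)$. For small $\delta$, a sample point $y$ at distance between $\delta$ and $2\delta$ from $x$ has $m(x,y)\ge(1-\eta)f(x)$. By (5.1), convergence fails.

Part 2 follows from (5.1) and Lemma 5.1. Its last statement uses that $\Lambda$ is unbounded.

For part 3, put $\beta_*=\max\{\beta(x_1),\beta(x_2)\}$ and fix $\eta'>0$. If $\beta_*\ge(1+\eta')F_p$, then $T/\mathcal F\to\infty$ by (4.7). If $\beta_*\le(1-\eta')F_p$, then $H_n\beta_*^p=o(\mathcal F)$. This is immediate for $p\ge\sqrt{\log n}$, and it was shown in the proof of Theorem 3.2 for smaller $p$. In this case $T/\mathcal F\to1$.

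Finally, $(\beta(x_i)/F_p)^d=(1+o(1))\,\Lambda_im(x_1,x_2)/(\lambda_cn^{1/p}f(x_i))$. The claim follows from Lemma 5.1, because $\theta$ is continuous above $\lambda_c$. ∎

**Remark 5.2.** In the range of part 1, the proof allows $\delta=1/p$. Run single linkage with the similarities $\hat m$, using only pairs at Euclidean distance at least $1/p$. Its merge heights converge uniformly to $m$. The upper bound follows from $m(x,z)\ge\min\{m(x,y),m(y,z)\}$. For the lower bound, close pairs are joined through a third point at distance about $3/p$. This is consistency in the merge distortion metric of Eldridge, Belkin and Wang (2015).

## 6. Performance Guarantees for Spectral Clustering with $\rho_p$

In this section Assumption 2 holds, $p\to\infty$ and $p\le A\log n$. We work on the events of Lemma 4.3, which almost surely hold for all large $n$.

If $\operatorname{dist}(u,v)\ge s$, then $\mathcal F(u,v)\ge\frac s2\max\{w(u),w(v)\}$. So Theorem 3.2 gives
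$$T(u,v)=(1+O(\varepsilon))\,\mathcal F(u,v)\qquad\text{for good }u,v\text{ with }\operatorname{dist}(u,v)\ge s.\tag{6.1}$$

### 6.1 Optimal Paths

When $p\asymp\log n$, a positive fraction of the points are not good. Optimal paths nevertheless meet good points frequently.

**Lemma 6.1.** *Every subpath of an optimal path with diameter at least $s$ contains a good vertex.*

*Proof.* We may assume that the diameter is at most $2s$. Write $w$ for its value at the first vertex. The subpath has at least $s/\ell_n$ legs. Divide it into $J=\lceil\log^3n\rceil$ segments of at least $Nk$ legs each, where $N=\lfloor n^{1/(7d)}\rfloor$.

Let $q_j$ be the minimum of $\beta^p$ on segment $j$, attained at $u_j$. Any $k$ consecutive legs starting at a vertex $u$ include one of length at least $\beta(u)$. So segment $j$ costs at least $Nq_j$.

Suppose no vertex is good. Then all $q_j$ lie between $\varepsilon sw/(2H_n)$ and $\ell_n^p$. The ratio of these bounds is $e^{O(\log n\log\log n)}$.

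Some interior index $j$ has $q_{j-1},q_{j+1}\le2q_j$. Otherwise, starting from the middle, the sequence would double at every step in one direction and exceed this ratio. For this $j$, Lemma 4.3(c) gives
$$Nq_j\le T(u_{j-1},u_{j+1})\le3sw+4H_nq_j.$$
Thus $q_j\le6sw/N<\varepsilon sw/(2H_n)$, a contradiction. ∎

For a noncritical point $u$, define
$$\chi(u)=|\nabla\log w(u)|=\frac{(p-1)|\nabla f(u)|}{d\,f(u)},\qquad R(u)=\frac{w(u)}{\chi(u)}.$$
The following estimates are uniform on compact sets of noncritical points, where $\chi\asymp p$.

Along any unit speed curve from $u$, we have $w\ge w(u)e^{-\chi(u)t-Cpt^2}$ at time $t$. Along the ascending gradient line, $w\le w(u)e^{-\chi(u)t+Cpt^2}$ for small $t$. Integrating gives three facts.

- **(F1)** A curve from $u$ of length at least $(1-o(1))/\chi(u)$ has $\int w\ge(1-e^{-1}-o(1))R(u)$.
- **(F2)** A curve from $u$ of fixed positive length has $\int w\ge(1-o(1))R(u)$.
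- **(F3)** The ascending gradient arc from $u$ of a small fixed length has $\int w=(1+o(1))R(u)$.

Minimizers of exponentially weighted length are known in chemical physics to approach gradient lines at low temperature; the variational problem goes back to Berkowitz et al. (1983). The argument below proves this for the random discrete paths.

*Proof of Theorem 3.4.* Let $c_*$ be the minimum of $f$ on the skeleton path between the modes of $x$ and $y$. If the two modes coincide, $c_*$ is the value at that mode. Fix $\eta>0$.

**Step 1: both ends climb to level $c_*-\eta$.** Take the ascending arcs from $x$ and $y$ up to level $c_*-\eta$. An arc is a single point if it starts above that level. By genericity, these arcs have disjoint compact neighborhoods $U_x,U_y$, free of critical points and contained in the respective basins.

Let $u\in U_x$ and $v\in U_y$ be good points with $f(u)\le\min\{f(v),c_*-\eta\}+O(1/p)$. Then $R(v)=O(R(u))$. We claim that
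$$T(u,v)=R(u)+R(v)+o(R(u)).\tag{6.2}$$
By (6.1), it suffices to prove this for $\mathcal F$. The lower bound follows from (F2) at both ends.

For the upper bound, climb from both ends as in (F3). The two new endpoints have merge height at least $f(u)+c$, since they can be joined through the skeleton. By (4.6), joining them costs at most $Cw(u)e^{-cp}=o(R(u))$. This proves (6.2).

Now start with $u,v$ equal to the first and last good vertices of the optimal path. By Lemma 6.1, they converge to $x$ and $y$. Suppose the lower of the two, say $u$, has $f(u)<c_*-\eta$.

Let $u'$ be the first good vertex after the path from $u$ leaves $B(u,1/\chi(u))$. By Lemma 6.1, $\operatorname{dist}(u,u')=(1+o(1))/\chi(u)$. Let $\phi$ be the angle between $\nabla f(u)$ and the geodesic from $u$ to $u'$. Taylor expansion gives $R(u')=(1+o(1))e^{-\cos\phi}R(u)$. By optimality and (6.2),
$$T(u,u')=T(u,v)-T(u',v)=(1-e^{-\cos\phi}+o(1))R(u).$$
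By (6.1) and (F1), the left side is at least $(1-e^{-1}-o(1))R(u)$. Therefore $\phi=o(1)$.

Replace $u$ by $u'$ and repeat, always advancing the lower end. Each end follows an Euler scheme for the field $\nabla f/|\nabla f|$, with steps of order $1/p$ and direction errors $o(1)$. By Gronwall's inequality, it stays within $o(1)$ of its gradient line, and so inside $U_x$ or $U_y$. Between steps the path moves by $O(1/p)$. The process stops when both ends have reached level $c_*-\eta$.

**Step 2: the middle part stays high.** The final vertices satisfy $m(u,v)\ge c_*-\eta$. By (6.1) and Lemma 4.4,
$$\rho_p(u,v)\le(1+o(1))\,t_n(c_*-\eta)^{-1/d}.$$
A vertex $z$ between them has $\rho_p(u,z)\le\rho_p(u,v)$. If $\operatorname{dist}(u,z)\ge1/p$, then (5.1) gives $m(u,z)\ge c_*-\eta-o(1)$. For closer $z$, this holds by continuity.

Let $\eta\to0$ slowly. The middle part then lies within $o(1)$ of the component $E$ of $\{f\ge c_*\}$ that contains the skeleton path. If the two modes coincide, $E$ is that mode and the proof is complete.

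**Step 3: crossing a saddle.** In general we use induction on the number of saddles in the skeleton path. Let $\sigma$ be the lowest one. It is the only critical point at level $c_*$. Hence $E=E_1\cup E_2$ with $E_1\cap E_2=\{\sigma\}$, where $E_1,E_2$ are the closures of the two components of $\{f>c_*\}$ that merge at $\sigma$. The middle part begins near a point of $E_1\setminus\{\sigma\}$ and ends near a point of $E_2\setminus\{\sigma\}$.

Fix a small $\delta>0$. Outside the open ball $B(\sigma,\delta)$, the sets $E_1$ and $E_2$ are at positive distance, while the legs have length $o(1)$. So some passage through the ball leads from $E_1$ to $E_2$. Along a subsequence, its ends converge to points $\zeta_1\in E_1$ and $\zeta_2\in E_2$ on the boundary of the ball.

Since $f(\zeta_i)\ge c_*$, the ascending line from $\zeta_i$ converges, as $\delta\to0$, to the skeleton line that leaves $\sigma$ into $E_i$. For small $\delta$, it therefore ends at the same mode. The pairs $(x,\zeta_1)$ and $(\zeta_2,y)$ are then generic, and their skeleton paths have fewer saddles.

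By induction, the two outer subpaths converge to $\Gamma(x,\zeta_1)$ and $\Gamma(\zeta_2,y)$. Letting $\delta\to0$ shows that every subsequential limit is $\Gamma(x,y)$. ∎

### 6.2 The Eigengap and Labeling Accuracy

By Theorem 3.4, almost every optimal path from a point of $\mathcal B_j$ passes close to $z_j$. Points of one basin therefore rank their neighbors in nearly the same order.

*Proof of Theorem 3.1.* By passing to subsequences, we may assume $(\log n)/p\to a\in[a_0,\infty]$. All limits below are in probability.

**Step 1: a common neighbor set for each basin.** For $y\in X$, put $\psi_j(y)=\min\{m(z_j,y),h(y)\}$. Let $c_j<t\le f(z_j)$. Lemma 5.1 determines the first two moments of the fraction of points with $\psi_j\ge t$. It shows that this fraction converges to
$$\Psi_j(t)=\int_{\mathcal V_j\cap\{f\ge t\}}\theta(\lambda_ce^af/t)\,d\nu.$$

This function is continuous and strictly decreasing, and it vanishes at $f(z_j)$. Its limit at $c_j$ is at least $\theta(\lambda_ce^a)\nu(\mathcal V_j)>\alpha$. Define $\tau_j$ by $\Psi_j(\tau_j)=\alpha$, and let
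$$Q_j=\{y\in X:\psi_j(y)\ge\tau_j\}.$$
Then $|Q_j|=\alpha n+o(n)$, and almost surely $Q_j\subset\mathcal B_j$.

Let $\mathcal N(x)$ be the set of $\lceil\alpha n\rceil$ nearest neighbors of $x$. Fix a small $\eta>0$ and a compact set $\mathcal G$ of generic pairs with $\nu\otimes\nu(\mathcal G)\ge1-\eta$. Consider a pair of sample points $(x,y)\in\mathcal G$ with $x\in\mathcal B_j$ and $\psi_j(y)<\tau_j-2\eta$. We show that $y\notin\mathcal N(x)$.

By Theorem 3.4 and Lemma 6.1, an optimal path from $x$ to $y$ contains a good vertex $u$ within $o(1)$ of $z_j$. This is uniform over $\mathcal G$ by compactness. Since $u$ is good, $h(u)\ge(1-o(1))f(u)$. So (5.1) gives
$$\hat m(u,y')=\psi_j(y')+o(1)\qquad\text{whenever }\operatorname{dist}(u,y')\ge1/p.$$
This applies to $y$, and to all but $o(n)$ other points $y'$. If such a point has $\psi_j(y')\ge\tau_j-\eta$, then $T(u,y')<T(u,y)$. Hence
$$T(x,y')\le T(x,u)+T(u,y')<T(x,u)+T(u,y)=T(x,y).$$
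There are $(\Psi_j(\tau_j-\eta)-o(1))n>\lceil\alpha n\rceil+1$ such points, so $y\notin\mathcal N(x)$.

At most $(\eta+o(1))n^2$ sample pairs lie outside $\mathcal G$. Let $\eta\to0$, and use the continuity of $\Psi_j$ and $|\mathcal N(x)|=|Q_j|+o(n)$. This gives
$$\sum_j\sum_{x\in X\cap\mathcal B_j}|\mathcal N(x)\,\triangle\,Q_j|=o(n^2).\tag{6.3}$$

**Step 2: the spectrum.** Set $W^\circ_{xy}=1$ if $x$ and $y$ lie in the same basin $\mathcal B_j$ and at least one of them lies in $Q_j$. Set $W^\circ_{xy}=0$ otherwise, and let $\Delta^\circ$ be the degree matrix.

By (6.3), $W$ and $W^\circ$ differ in $o(n^2)$ entries. All degrees of both matrices lie between $\alpha n/2$ and $n$. So the $(x,y)$ entries of the two normalized matrices differ by at most
$$\frac Cn|W_{xy}-W^\circ_{xy}|+\frac C{n^2}\big(|\Delta_{xx}-\Delta^\circ_{xx}|+|\Delta_{yy}-\Delta^\circ_{yy}|\big).$$
Their difference therefore tends to 0 in Frobenius norm.

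The normalized version of $W^\circ$ has one diagonal block for each basin. Block $j$ has rank 2, has the eigenvalue 1, and has trace $|Q_j|/|X\cap\mathcal B_j|$. Its other nonzero eigenvalue thus tends to $\alpha/\nu(\mathcal B_j)-1$.

Weyl's inequality now gives the limits in part 1. The gap at $K$ tends to 1, and every other gap is at most $1-\alpha+o(1)$.

**Step 3: the labels.** Let $\Phi^\circ$ have the leading eigenvectors of the $K$ blocks as its columns. Its row at $x\in\mathcal B_j$ is a positive multiple of $e_j$, of norm at least $c/\sqrt n$. By the Davis–Kahan theorem, the matrix $\Phi$ of the first $K$ eigenvectors satisfies $\|\Phi O-\Phi^\circ\|_F\to0$ for some orthogonal matrix $O$.

After this rotation, all but $o(n)$ normalized rows lie within $o(1)$ of the basis vector of their basin. The optimal $K$-means objective is therefore $o(n)$. Each basin has positive mass, so any solution with objective $o(n)$ has a center within $o(1)$ of each basis vector. This proves part 2. ∎

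### 6.3 Comparison with Related Methods

With Euclidean distances and a shrinking bandwidth, spectral clustering converges to the spectral clustering of a weighted Laplacian (García Trillos and Slepčev, 2018). A limit of the same kind holds for fixed $p$ (García Trillos et al., 2024). The spectrum of such a limit depends on geometry and need not count the modes.

Guarantees on labels accordingly assume separated or weakly overlapping clusters, as in Arias-Castro (2011), Schiebinger, Wainwright and Yu (2015), and Little, Maggioni and Murphy (2017). Hofmeyr (2018) recovers the components of one level set after removing points of low estimated density. Craig, García Trillos and Slepčev (2022) interpolate between spectral clustering and mean shift by adding a density-driven drift to the graph dynamics.

Theorem 3.1 applies the ordinary normalized Laplacian to an unweighted neighbor graph on the whole sample. It imposes no lower bound on the depth of the valleys. It does not require any single level set to display all the modes, and it also labels the points that lie below every saddle.

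## 7. Conclusions and Future Directions

Letting the path norm grow with the sample size connects three notions of clustering. The distance $\rho_p$ estimates the cluster tree, its optimal paths follow the gradient flow, and the Laplacian of its neighbor graph recovers the basins of the modes.

Several questions are not settled here. Theorems 3.1 and 3.4 give no rates, and their proofs do not reach $p\gg\log n$, where quantitative estimates for near-critical percolation appear to be needed. We have not treated boundaries, the case $d=1$, or outliers off the manifold. Finally, the graph in Algorithm 1 is dense. Its normalized adjacency matrix is asymptotically of rank $2K$, which suggests that shortest path computations from a small set of landmarks may suffice.

## Appendix A. Proof of Lemma 4.1

Put $h=\log^2L$. Consider the cubes of side $h$ centered on $(h/10)\mathbb Z^d\cap B(0,2L^2)$. By (P3), w.o.p. they are all regular for $G_r$. Also w.o.p., every unit lattice cube in this region has at most $h$ points.

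The crossing components of neighboring cubes are connected, since each contains a long path inside the overlap. The cubes of sides $2^jh$, $j\ge0$, centered at the origin are also all regular w.o.p. Their crossing components are nested, so all these components belong to $\mathcal C$.

It follows that every path of $G_r$ of diameter at least $h$ starting in $B(0,3L^2/2)$ lies in $\mathcal C$. Likewise, each point of $\mathcal C$ there lies in the crossing component of the cube with the nearest center. This proves (a). Following a chain of cubes along the segment $[x,y]$ proves (b). Part (d) follows from (P2) and the Mecke formula.

For the moment bound, let $L'$ be the smallest of the numbers $2^jL$, $j\ge2$, such that the centered cubes of this side and of all larger such sides are regular. By (P3), $L'/L$ has an exponential tail, uniformly in $L$. The points $0^*$ and $y^*$ lie in the crossing component of a cube of side at most $CL'$. Their graph distance is at most the number of points in that cube, which has second moment at most $L^C$.

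We prove (c) by a variant of the slab exploration of Chayes, Chayes and Newman (1987). If $b\ge dh$, one leg reaches $\mathcal C$. Otherwise, round $b$ up to one of the $O(L\log L)$ values $r(1+1/L)^j\le2dh$. By a union bound and the Mecke formula, it suffices to treat one such value $b$ and an added point $x=0$.

Call $y\in\mathcal P$ a *foot* if it starts a path of $G_r$ of diameter at least $h$ inside $B(y,2h)\cap\{z:z_1\ge y_1\}$. Let $q$ be the probability that an added point is a foot. With probability at least $1/2$, the ball $B(0,Ch)$ contains a path of $G_r$ of diameter at least $2h$. The vertex of this path with the smallest first coordinate is a foot. The Mecke formula therefore gives $q\ge ch^{-d}$.

Put $J=\lceil h^{d+1}\rceil$ and $s_j=10dhj$, and let $Q=[-s_{J+1},s_{J+1}]^d$. Choose $C_0$ so large that $Q\subset B(0,H)$ and that $Q$ contains at most $H$ points on the event above.

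If the component of $0$ in $G_b$ leaves $Q$, then a path inside $Q$ comes within $b$ of a face. At the cost of a factor $2d$, we may assume this is the face $z_1=s_{J+1}$.

Reveal $\mathcal P$ in increasing order of the first coordinate. Let $y_j$ be the first point of $Q$ with first coordinate in $[s_j,s_j+b]$ that is joined to $0$ in $G_b$ through points of $Q$ already revealed. On the event under consideration, $y_1,\dots,y_J$ all exist.

By the strong Markov property, given the past, $y_j$ is a foot with probability $q$. This is decided before the coordinate $s_{j+1}$ is reached, because $b+2h<10dh$. So the probability that all the $y_j$ exist and none is a foot is at most $(1-q)^J\le e^{-ch}$.

A foot lies in $\mathcal C$, and a self-avoiding path to it inside $Q$ has at most $H$ legs. This proves (c). ∎
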